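\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,array}
\usepackage[colorlinks,citecolor=black,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\subh}[1]{\par\medskip\noindent\textit{#1}}
\renewcommand{\paragraph}[1]{\subh{#1.}}
\newcommand{\qparagraph}[1]{\subh{#1?}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\smallskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\et}{\mathsf{e}}
\newcommand{\OSet}{\mathbf{O}}
\newcommand{\CSet}{\mathbf{C}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\BadWin}{\mathsf{BadWin}}
\newcommand{\br}{\mathsf{br}}

\title{``Security by Obscurity'' Without Fixed-Point Theorems:\\
A Simpler Proof of a Theorem of Park and Park}
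\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does making a system hard to examine hand its flaws to the wrong people?
Park and Park studied this question through a game in which a Poisson number of
hackers choose among finitely many systems with distinct value--cost pairs.
Open systems are free to examine and closed systems are not. Motivations are
unbounded, and are stochastically higher for malicious hackers.
Their main theorem says that a symmetric equilibrium exists, and that whenever
closed systems are examined at all, malicious hackers take a disproportionate
share of the value won there. Under a tail condition and for large populations,
it also says that every closed system is more likely than every open system to
fall to a malicious hacker.
We give a simpler proof of the whole theorem under the same hypotheses.
One accounting identity replaces the congestion estimates of the original proof,
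and the same identity reduces existence to minimizing a convex function.
No fixed-point theorem is used. As a by-product, the symmetric equilibrium is
unique up to a null set of types.
\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{quote}
``Rogues knew a good deal about lock-picking long before locksmiths discussed it
among themselves, as they have lately done.'' \cite{Hobbs}
\end{quote}

The suspicion that secrecy keeps out the honest more effectively than the
dishonest is much older than computing. Park and Park \cite{PP} recently turned
one version of it into a theorem. In their game, good and bad hackers each pick a
system to search for vulnerabilities, and the first to find one ``wins'' that
system. A closed system is costly to search, so it attracts only those who care
a great deal about winning, and these are disproportionately the bad hackers.

Their main result, \cite[Theorem 2]{PP}, makes three assertions. First, a
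symmetric equilibrium exists. Second, if closed systems attract anyone, then bad
hackers are overrepresented among the winners of closed systems and
underrepresented among the winners of open ones, when systems are weighted by
value. Third, if the good hackers' motivations have a thinner tail and the
population is large, then each open system compares favorably with each closed
system, even without conditioning on there being a winner.

The selection effect itself takes little work to establish. Much of the proof in
\cite[Appendix C]{PP} goes to two supporting facts: that every system becomes
crowded, uniformly over equilibria, and that an equilibrium exists. These are
proved there by unrelated methods.

\paragraph{Our contributions}
We derive both facts from one identity: \emph{the value that the hackers expect
to collect equals the expected value of the systems that get won}. The latter
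quantity is bounded, which gives crowding. It is also concave in the hackers'
strategy, which lets us find an equilibrium by convex minimization.
The outcome is a self-contained proof of the full theorem
(Theorem~\ref{thm:main} below). Table~\ref{tab:compare} shows what is removed.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l>{\raggedright\arraybackslash}p{7.3cm}>{\raggedright\arraybackslash}p{5cm}}
\toprule
Step & Proof in \cite{PP} & Proof here\\
\midrule
Payoffs & Mecke equation; Laplace functional of a Poisson process
 & Symmetry; a race of exponential alarms\\
Crowding & Poisson thinning; two-sided bounds in terms of loads; uniform
 divergence of loads; conversion back to payoffs
 & One inequality, compared with the accounting identity\\
Existence & Cumulative targeting functions; Arzel\`a--Ascoli; Stieltjes
 integration by parts; Kakutani--Fan--Glicksberg
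 & Minimize regret, which the accounting identity shows to be convex\\
\bottomrule
\end{tabular}
\caption{The two proofs compared}\label{tab:compare}
\end{table}

The proof also gives an explicit population threshold for any number of systems.
A few more lines show that the symmetric equilibrium is unique up to null sets
(Remark~\ref{rmk:unique}), which \cite{PP} does not claim.

\paragraph{Roadmap}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:overview}
outlines the argument. Sections~\ref{sec:prelim} and~\ref{sec:model} give the
preliminaries, the game and the theorem. The entire proof is in
Section~\ref{sec:proof}, and Section~\ref{sec:discussion} lists open questions.

\section{Related Work}\label{sec:related}

The only earlier proof of Theorem~\ref{thm:main} that we know of is that of Park
and Park \cite{PP}, and we keep several of its ideas. These are the use of
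analyticity to exclude ties, the motivation cutoff behind part (a), the deviation
by highly motivated players, and the tail comparison behind parts (b)--(d).
Formulas \eqref{eq:race} and \eqref{eq:count} also appear there, as consequences
of point-process theory. We prove all of these afresh. What is new is the use of
the accounting identity for crowding and for existence.

Poisson games are due to Myerson \cite{Myerson98}. His existence theorem for
compact type sets \cite{Myerson00} concerns payoffs that depend on how many
rivals take each action, whereas here the rivals' skills matter as well.
Deng, Li, Li and Qi \cite{DLLQ} characterize the choice among parallel contests
that rank entrants by skill. Ewerhart and Quartieri \cite{EQ} prove existence and
uniqueness for contests in which privately informed players choose efforts.

Our existence argument follows a known pattern. Total regret as a test for
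equilibrium goes back to Nikaid\^o and Isoda \cite{NI}. It is convex when each
payoff is convex in the rivals' strategies and a weighted sum of the payoffs is
concave. These conditions appear in Goodman \cite{Goodman} and define the
\emph{socially concave} games of Even-Dar, Mansour and Nadav \cite{EMN}; see also
Hwang and Rey-Bellet \cite{HR}. Lowering regret by a small step toward the best
reply is the idea of the relaxation method of Uryasev and Rubinstein \cite{UR},
and of recent analyses of best-response dynamics \cite{EGG,CBR}. We show that the
game of Park and Park has this structure once each payoff is divided by the
player's motivation. None of the results in this section is assumed below.

\section{Overview of Our Proof}\label{sec:overview}

\paragraph{The Accounting Identity}
Following \cite{PP}, we call the players \emph{hats}. A hat's \emph{yield} from a
system is the value of that system times the hat's chance of winning it. Each
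system is won at most once, and it is won exactly when somebody targets it. So
the expected total yield of all hats is the expected value of the targeted
systems.

\qparagraph{Why Does Every System Become Crowded}
Suppose some system offers a substantial yield. A highly motivated hat cares
little about costs, so it must be getting a substantial yield from whichever
system it actually targets. In a large population there are many such hats, and
together they would collect more value than exists.

\qparagraph{Why Does an Equilibrium Exist}
A hat's yield is an average of exponentials of linear functions of the rivals'
strategy, so it is convex in that strategy. The population's total yield is
concave, by the accounting identity. Regret, the gap between what hats could get
and what they do get, is therefore convex and has a minimizer. If the regret
there were positive, a small step toward the best reply would lower it.

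\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Notation}
The Poisson weights $p_n:=e^{-\lambda}\lambda^n/n!$ satisfy
\begin{equation}\label{eq:poisson}
 np_n=\lambda p_{n-1}\qquad\text{and}\qquad
 \sum_{n\ge0}p_n(1-q)^n=e^{-\lambda q}.
\end{equation}

\paragraph{Standard facts}
Apart from basic integration theory, we use three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:fosd} If two distribution functions satisfy $H\le H'$, then
 $\int\varphi\,dH\ge\int\varphi\,dH'$ for every bounded nondecreasing $\varphi$.
\item\label{f:zeros} For bounded measurable $\varphi$, the function
 $x\mapsto\int_0^\infty\varphi(t)\,xe^{-xt}\,dt$ is holomorphic on
 $\operatorname{Re}x>0$. So it either vanishes identically there or has at most
 countably many zeros.
\item\label{f:min} A convex, lower semicontinuous, real-valued function on a
 nonempty, closed, bounded, convex subset of a Hilbert space attains its minimum
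 \cite[Corollary 3.23]{Brezis}.
\end{enumerate}

\section{The Model: Many Hats, Many Systems}\label{sec:model}

We describe the game of \cite[Section 7]{PP}.

\paragraph{The Systems}
There are finitely many systems $T$, each with a value $V_T>0$ and a cost
$k_T\ge0$. The pairs $(V_T,k_T)$ are distinct. The \emph{open} systems, those
with $k_T=0$, form a nonempty set $\OSet$. The others are \emph{closed} and form
a nonempty set $\CSet$.

\paragraph{The Players}
The number of hats is Poisson with mean $\lambda>0$, and each hat independently
draws a private type $(\et,s,z)$. The ethical type $\et$ is bad ($\B$) with
probability $\beta_\B=\beta\in(0,1)$ and good ($\G$) with probability
$\beta_\G=1-\beta$. The skill $s\in[0,1]$ is independent of $(\et,z)$ and has an
atomless distribution $F$. Given $\et$, the motivation $z$ has distribution
function $H_\et$, with density $h_\et$ and support $[0,\infty)$, where
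\begin{equation}\label{eq:fosd}
 H_\B(z)<H_\G(z)\qquad\text{for all }z>0.
\end{equation}
We write $\E$ for expectation over the type of one hat, and $\E_\et$ for the same
expectation given $\et$. Parts of the theorem also assume the \emph{tail
condition}: for some $\chi\in(0,1)$ and $\hat z>0$,
\begin{equation}\label{eq:tail}
 h_\G(z)\le\chi\,h_\B(z)\qquad\text{for all }z>\hat z.
\end{equation}

\paragraph{The Game}
Each hat targets at most one system. If the hats targeting $T$ have skills
$s_1,\dots,s_n$, then hat $i$ wins $T$ with probability $w(s_i)/\sum_jw(s_j)$,
where $w:[0,1]\to(0,\infty)$ is continuous and strictly increasing. A hat pays
$k_T$ for targeting $T$ and receives $zV_T$ for winning it.

A strategy $\sigma$ specifies, measurably, the probability $\sigma_T(\et,s,z)$
with which each type targets each $T$. A hat faces a Poisson number of rivals,
again with mean $\lambda$ \cite{Myerson98}. We call $\sigma$ an
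\emph{equilibrium} if it is optimal for every type when all rivals use $\sigma$;
thus equilibria are symmetric, as in \cite{PP}. Types with $z=0$ have probability
zero and find any open system optimal, so from now on we take $z>0$.

Let $\Win_T^\et$ be the probability that $T$ is won by a hat of ethical type
$\et$. Put $\Win_T:=\Win_T^\B+\Win_T^\G$ and, for $\mathbf T\in\{\OSet,\CSet\}$,
\[
 \BadWin_{\mathbf T}:=
 \frac{\sum_{T\in\mathbf T}V_T\Win_T^\B}{\sum_{T\in\mathbf T}V_T\Win_T}.
\]

\begin{theorem}[{Park and Park \cite[Theorem 2]{PP}}]\label{thm:main}
The game above has an equilibrium for each $\lambda>0$. Any equilibrium that
targets a closed system with positive probability satisfies
\[
 \textup{(a)}\quad\BadWin_\CSet>\beta>\BadWin_\OSet.
\]
Under the tail condition \eqref{eq:tail}, there is a finite $\lambda_*$ with the
following property. For all $\lambda\ge\lambda_*$ and all equilibria, every
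$\Win_T$ is positive, and all $O\in\OSet$ and $C\in\CSet$ satisfy
\[
 \textup{(b)}\quad\Win_O^\G>\Win_C^\G,\qquad
 \textup{(c)}\quad\Win_C^\B>\Win_O^\B,\qquad
 \textup{(d)}\quad\frac{\Win_O^\G}{\Win_O}>\frac{\Win_C^\G}{\Win_C}.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Define the \emph{yield} $A_T^\sigma(s)$ as $V_T$ times the probability that a hat
of skill $s$ who targets $T$ wins it, when the rivals use $\sigma$. The hat's
expected payoff from $T$ is $zA_T^\sigma(s)-k_T$. Put
\[
 q_T^\sigma(t):=\E\big[\sigma_T\cdot(1-e^{-w(s)t})\big]\qquad(t\ge0),
\]
which is linear in $\sigma$.

\begin{lemma}[Accounting]\label{lem:account}
For every strategy $\sigma$, we have $\Win_T=1-e^{-\lambda\E[\sigma_T]}$ and
\begin{align}
 A_T^\sigma(s)&=V_T\int_0^\infty e^{-\lambda q_T^\sigma(t)}\,w(s)e^{-w(s)t}\,dt,
   \label{eq:race}\\
 V_T\Win_T^\et&=\lambda\beta_\et\,\E_\et[\sigma_TA_T^\sigma],\label{eq:count}\\
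 \lambda\sum_T\E[\sigma_TA_T^\sigma]&=\sum_TV_T\big(1-e^{-\lambda\E[\sigma_T]}\big).
   \label{eq:account}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:poisson}, the probability that nobody targets $T$ is
$e^{-\lambda\E[\sigma_T]}$. This gives $\Win_T$.

Give each hat an independent exponential alarm of rate $w(s)$. In any finite
group, hat $i$ rings first with probability $w(s_i)/\sum_jw(s_j)$, so we may
award each system to its entrant who rings first. A given rival targets $T$ and
rings by time $t$ with probability $q_T^\sigma(t)$, so the probability that no
rival does so is $e^{-\lambda q_T^\sigma(t)}$. Averaging over the hat's own alarm
gives \eqref{eq:race}.

Let $r_n$ be the probability that a given hat with exactly $n$ rivals has ethical
type $\et$, targets $T$ and wins it. By symmetry and \eqref{eq:poisson},
$\Win_T^\et=\sum_{n\ge1}np_nr_{n-1}=\lambda\sum_{n\ge0}p_nr_n$, which is
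\eqref{eq:count}. Summing \eqref{eq:count} over $\et$ and $T$ gives
\eqref{eq:account}.
\end{proof}

A hat wins its target whenever no rival targets it, so
\begin{equation}\label{eq:alone}
 0<V_T(1-\Win_T)\le A_T^\sigma(s)\le V_T.
\end{equation}
Thus an open system always beats abstaining, and a hat's optimal actions are the
systems that maximize $A_T^\sigma(s)-k_T/z$. Fix an ordering of the systems, and
let $\br(\sigma)$ be the strategy that sends each type to its first optimal
system. This choice does not depend on $\et$.

\begin{lemma}[No ties]\label{lem:ties}
Against any strategy $\sigma$, almost every type has exactly one optimal system.
\end{lemma}

\begin{proof}
Take $T\ne T'$. If $k_T\ne k_{T'}$, then at each skill at most one $z$ is
indifferent between them. If $k_T=k_{T'}$, then $V_T\ne V_{T'}$, and by
\eqref{eq:race} indifference means that $w(s)$ is a zero of
\[
 x\mapsto\int_0^\infty
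 \big(V_Te^{-\lambda q_T^\sigma(t)}-V_{T'}e^{-\lambda q_{T'}^\sigma(t)}\big)\,xe^{-xt}\,dt.
\]
The bracket tends to $V_T-V_{T'}\ne0$ as $t\to0$, hence so does the integral as
$x\to+\infty$. By \ref{f:zeros} it has at most countably many zeros. As $w$ is
injective and $s$ and $z$ are independent and atomless, indifference has
probability zero in both cases.
\end{proof}

For $\varepsilon>0$, put $\gamma:=w(1)/w(0)$ and
\[
 z_\varepsilon:=\frac{2\gamma\max_Tk_T}{\varepsilon},\qquad
 \Lambda(\varepsilon):=\frac{2\gamma\sum_TV_T}{\varepsilon\,\Pr[z\ge z_\varepsilon]}<\infty.
\]

\begin{lemma}[Crowding]\label{lem:crowd}
If $\lambda>\Lambda(\varepsilon)$, then every equilibrium $\sigma$ has
$A_T^\sigma(s)<\varepsilon$ for all $T$ and $s$.
\end{lemma}

\begin{proof}
Against rivals of total weight $W$, a hat wins with probability $w(s)/(w(s)+W)$,
which varies with $s$ by a factor of at most $\gamma$. So if $A_T^\sigma$ reaches
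$\varepsilon$ at one skill, it is at least $\varepsilon/\gamma$ at every skill.
By optimality, any hat with $z\ge z_\varepsilon$ then gets from its own target a
yield of at least $A_T^\sigma(s)-k_T/z\ge\varepsilon/(2\gamma)$. Now
\eqref{eq:account} gives
$\lambda\Pr[z\ge z_\varepsilon]\,\varepsilon/(2\gamma)\le\sum_{T'}V_{T'}$, that is,
$\lambda\le\Lambda(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat a given equilibrium $\sigma$, and leave existence to the end.
By Lemma~\ref{lem:ties}, $\sigma=\br(\sigma)$ outside a null set of types.
Changing $\sigma$ on that set affects no yield or probability, so we assume
$\sigma=\br(\sigma)$ and write $A_T$ for $A_T^\sigma$.

\step{Proving part (a)}
By \eqref{eq:count}, the bad hats' excess winnings at $T$ are
\[
 X_T:=V_T\big(\Win_T^\B-\beta\Win_T\big)
 =\lambda\beta(1-\beta)\big(\E_\B[\sigma_TA_T]-\E_\G[\sigma_TA_T]\big).
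\]
Part (a) is the statement that $\sum_{O\in\OSet}X_O<0<\sum_{C\in\CSet}X_C$.

Fix $s$, and suppose that motivations $z<z'$ target $T$ and $T'$ respectively.
Optimality gives
\[
 z\big(A_{T'}(s)-A_T(s)\big)\le k_{T'}-k_T\le z'\big(A_{T'}(s)-A_T(s)\big),
\]
so $A_{T'}(s)\ge A_T(s)$, and then $k_{T'}\ge k_T$. The first conclusion says
that $\sum_T\sigma_TA_T$ is nondecreasing in $z$. Hence $\sum_TX_T\ge0$ by
\ref{f:fosd}.

The second says that hats target open systems below some cutoff
$z^*(s)\le\infty$ and closed systems above it. Here
$z^*(s)\ge\min_{C\in\CSet}k_C/V_C>0$, since optimal payoffs are positive. Below
the cutoff, the target is the first open system of largest yield, say $O(s)$,
whatever $z$ is. So for $O\in\OSet$, with $H_\et(\infty):=1$,
\[
 \E_\et[\sigma_OA_O]=\int_{\{s\,:\,O(s)=O\}}A_O(s)\,H_\et(z^*(s))\,dF(s).
\]
By \eqref{eq:fosd}, every open system therefore has $X_O\le0$. If a closed system
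is targeted with positive probability, then $z^*(s)<\infty$ on a set of skills of
positive measure, and some $X_O$ is negative. Then
$\sum_{C\in\CSet}X_C\ge-\sum_{O\in\OSet}X_O>0$, which proves (a).

\step{Proving parts (b)--(d)}
Assume \eqref{eq:tail}, and set
\[
 \xi:=\frac{\beta}{\beta+\chi(1-\beta)}\in(\beta,1),\quad
 \varepsilon:=\min\Big\{(\xi-\beta)\min_TV_T,\ \min_{C\in\CSet}\frac{k_C}{\hat z}\Big\},\quad
 \lambda_*:=\Lambda(\varepsilon)+1.
\]
For $\lambda\ge\lambda_*$, all yields are below $\varepsilon$ by
Lemma~\ref{lem:crowd}. By \eqref{eq:alone}, every system then has
$1-\Win_T<\xi-\beta$, and in particular $\Win_T>0$. Also, a hat with
$z\le\hat z$ would get a negative payoff from a closed system $C$, so it does not
target $C$. Thus \eqref{eq:tail} gives
$\E_\G[\sigma_CA_C]\le\chi\,\E_\B[\sigma_CA_C]$, which by \eqref{eq:count} means
$\Win_C^\B\ge\xi\Win_C$. Together with $X_O\le0$, this gives
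\[
 \frac{\Win_O^\B}{\Win_O}\le\beta<\xi\le\frac{\Win_C^\B}{\Win_C},
\]
which is (d). Finally, $0\le\Win_T^\et/\Win_T-\Win_T^\et\le1-\Win_T<\xi-\beta$.
Hence
\[
 \Win_O^\G>(1-\beta)-(\xi-\beta)=1-\xi\ge\Win_C^\G,\qquad
 \Win_C^\B>\xi-(\xi-\beta)=\beta\ge\Win_O^\B,
\]
which are (b) and (c).

\step{Proving existence of equilibrium}
Fix any $\lambda>0$. The strategies with $\sum_T\sigma_T=1$, taken modulo null
sets, form a nonempty, closed, bounded, convex subset $K$ of the Hilbert space of
square-integrable vector-valued functions of the type. By \eqref{eq:race} and the
linearity of $q_T^\sigma$, each $A_T^\sigma(s)$ is convex in $\sigma\in K$, and
\begin{equation}\label{eq:lip}
 |A_T^\sigma(s)-A_T^{\sigma'}(s)|\le\lambda V_T\,\E|\sigma_T-\sigma'_T|.
\end{equation}
To keep all integrands bounded, replace $k_T/z$ by $c_T:=\min\{k_T/z,V_T\}$. This
does not change the optimal systems, because $A_T^\sigma-c_T\le0$ wherever the
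cap applies. For $\rho,\sigma\in K$, define the gain from playing $\rho$ in place
of $\sigma$ against $\sigma$:
\begin{align}
 g(\rho,\sigma)&:=\E\sum_T(\rho_T-\sigma_T)(A_T^\sigma-c_T)\label{eq:gain}\\
 &\phantom{:}=\sum_T\Big(\E[\rho_TA_T^\sigma]
   +\frac{V_T}{\lambda}\big(e^{-\lambda\E[\sigma_T]}-1\big)
   +\E[(\sigma_T-\rho_T)c_T]\Big),\label{eq:convex}
\end{align}
where the second line uses \eqref{eq:account}. Every term of \eqref{eq:convex} is
convex and continuous in $\sigma$. So the \emph{regret}
\[
 R(\sigma):=\max_{\rho\in K}g(\rho,\sigma)=g(\br(\sigma),\sigma)
\]
is convex and lower semicontinuous. By \ref{f:min} it has a minimizer
$\sigma\in K$.

Let $\rho:=\br(\sigma)$. For $0<\delta<1$, let
$\sigma^\delta:=(1-\delta)\sigma+\delta\rho$ and
$\rho^\delta:=\br(\sigma^\delta)$. By minimality and convexity,
\[
 R(\sigma)\le g(\rho^\delta,\sigma^\delta)
 \le(1-\delta)\,g(\rho^\delta,\sigma)+\delta\,g(\rho^\delta,\rho)
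 \le(1-\delta)R(\sigma)+\delta\,g(\rho^\delta,\rho),
\]
so $R(\sigma)\le g(\rho^\delta,\rho)$. As $\delta\to0$, Lemma~\ref{lem:ties} and
\eqref{eq:lip} show that $\rho^\delta\to\rho$ at almost every type. Bounded
convergence in \eqref{eq:gain} gives $g(\rho^\delta,\rho)\to0$, and therefore
$g(\rho,\sigma)=R(\sigma)\le0$.

The integrand of $g(\rho,\sigma)$ in \eqref{eq:gain} is nonnegative. It is
positive at any type that has a unique optimal system and at which
$\sigma\ne\rho$. Hence $\sigma=\rho$ almost everywhere, so the two strategies
have the same yields. Thus $\br(\rho)=\br(\sigma)=\rho$ at every type, and $\rho$
is an equilibrium.
\end{proof}

\subsection{Further consequences}

The following remarks are not needed for Theorem~\ref{thm:main}.

\begin{remark}[Uniqueness]\label{rmk:unique}
For each $\lambda>0$, any two equilibria $\sigma,\sigma'$ agree at almost every
type. Indeed, their average $\bar\sigma$ satisfies
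\[
 0=g(\bar\sigma,\bar\sigma)
 \le\tfrac12g(\bar\sigma,\sigma)+\tfrac12g(\bar\sigma,\sigma')\le0.
\]
So midpoint convexity holds with equality for every term of \eqref{eq:convex},
and in particular for
\[
 \sigma\mapsto\E[\bar\sigma_TA_T^\sigma]
 =V_T\int_0^\infty e^{-\lambda q_T^\sigma(t)}\,
   \E\big[\bar\sigma_T\,w(s)e^{-w(s)t}\big]\,dt.
\]
If $\E[\bar\sigma_T]>0$, strict convexity of the exponential forces
$q_T^\sigma(t)=q_T^{\sigma'}(t)$ for almost every $t$. If $\E[\bar\sigma_T]=0$,
both functions vanish. So $\sigma$ and $\sigma'$ have the same yields by
\eqref{eq:race}, and Lemma~\ref{lem:ties} gives
$\sigma=\br(\sigma)=\br(\sigma')=\sigma'$ almost everywhere.
\end{remark}

\begin{remark}[Two systems]\label{rmk:two}
With one open system $O$ and one closed system $C$, Park and Park obtain (b) for
large $\lambda$ without the tail condition \cite[Theorem 1]{PP}. This also follows
from our argument. Choose $\varepsilon$ with $\Pr[z>k_C/\varepsilon]<1/2$. For
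$\lambda>\Lambda(\varepsilon)$, Lemma~\ref{lem:crowd} gives
$\E[\sigma_C]<1/2<\E[\sigma_O]$, so $\Win_O>\Win_C$. The proof of (a) shows that
$X_O\le0\le X_O+X_C$, so $X_C\ge0$. Hence
$\Win_O^\G\ge(1-\beta)\Win_O>(1-\beta)\Win_C\ge\Win_C^\G$.
\end{remark}

\section{Discussion and Open Directions}\label{sec:discussion}

\paragraph{The size of the threshold}
Our $\lambda_*$ is explicit but crude, since Lemma~\ref{lem:crowd} counts only
hats far out in the tail of the motivation distribution. It does not replace the
numerical estimates for two systems in \cite[Appendix E]{PP}. Comparable
estimates for many systems would be useful.

\paragraph{Other populations}
The accounting identity has an analogue for any population size with finite mean.
However, Lemma~\ref{lem:account} and \eqref{eq:alone} use the Poisson law, and we
prove the theorem only in that case. We leave open exactly which families of
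population laws satisfy (b) and (c).

\section{Conclusion}\label{sec:conc}

In the game of Park and Park, hats cannot collect more value than the systems
contain, and what they do collect is concave in their strategy. These two
readings of one identity supply the crowding and existence steps of their main
theorem. What remains is to exclude ties and to compare two motivation
distributions.

\end{document}
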